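\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\sX}{\mathcal X}
\newcommand{\sZ}{\mathcal Z}
\newcommand{\sM}{\mathcal M}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\capa}{cap}

\begin{document}
\title{\Large\bf Mutual Information Maximizers as Mixtures of Multi-Information Maximizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a maximizer of the mutual information of two vectors of $n$ $N$-ary variables is a convex combination of maximizers of the multi-information of all $2n$ variables. As $n\to\infty$, this holds for almost every maximizer if $N\ge6$, and for almost none if $N\le5$. For every $N$ we count these maximizers up to a factor $e^{O(N^n)}$. For large $N$, almost every maximizer is even the centroid of multi-information maximizers with disjoint supports.
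\end{abstract}

\section{Introduction}

The dependence within a pair of random vectors $\bX=(X_1,\dots,X_n)$ and $\bY=(Y_1,\dots,Y_n)$ can be measured by the mutual information (MI) of the two vectors, or by the multi-information of their $2n$ components. The maximizers of both are known from work of Ay and Knauf~\cite{AK}. For $N$-ary variables they are uniform distributions, on $N^n$ strings in the first case and on $N$ strings in the second.

Merkh and Mont\'ufar~\cite{MM} found a link between the two sets while studying a proxy for the MI, the separated factorized mutual information (SFMI). They showed that each MI maximizer which also maximizes the SFMI is the centroid of a simplex of multi-information maximizers. Over all pairings of the variables, this accounts for $n!\,N!^n$ of the $(N^n)!$ MI maximizers. For two pairs of binary variables, no other MI maximizer is a mixture of multi-information maximizers.

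We ask whether being such a mixture is exceptional or typical. The answer depends on whether $(N-1)!^2$ exceeds $N^{N-1}$. It is exceptional for $N\le5$ and typical for $N\ge6$. For every $N$, the number of these mixtures is doubly exponential in $n$, and we find its logarithm asymptotically. For large $N$, the simplex structure of~\cite{MM} is shared by almost all MI maximizers.

To our knowledge the question has not been considered before, but it has neighbors in two areas. In optimal transport, the multi-information maximizers are the Monge couplings of $2n$ uniform margins. With three or more margins, their convex hull is in general smaller than the transportation polytope; see Friesecke~\cite{Fr} and V\"ogler~\cite{Vo}. In combinatorics, we are looking for fractional and exact perfect matchings of a random induced subhypergraph. Fractional clique decompositions of random graphs and hypergraphs were obtained by Mahabaduge and Simkin~\cite{MS}, Joos and Smith~\cite{JS}, and Tran~\cite{Tr}. From this line of work we take the strategy of correcting a nearly valid weighting. Its theorems concern cliques and independent edges, whereas our random set is the graph of a permutation and our weights obey a growing number of margin constraints. M\"uyesser and Pokrovskiy~\cite{MP} obtained exact matchings in random subsets of a group $G$, at density $|G|^{-\varepsilon}$ for a small $\varepsilon$. The corresponding exponent here is $1/2$.

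Sections~\ref{sec:max} and~\ref{sec:mix} recall the maximizers and set up the question. Section~\ref{sec:typ} proves the threshold, Section~\ref{sec:count} counts the mixtures, and Section~\ref{sec:large} treats large alphabets. Two facts about partitions into codes are deferred to Section~\ref{sec:codes}, and a concentration estimate to Appendix~\ref{app}. Section~\ref{sec:disc} discusses the results.

\section{Maximizers and their supports}\label{sec:max}

Let $[N]=\{1,\dots,N\}$, $\sX=[N]^n$, and $\sZ=\sX\times\sX=[N]^{2n}$. We abbreviate
\[
V=N^n,\qquad t=V/N,\qquad q=N-1,
\]
and write $(a)_k=a(a-1)\cdots(a-k+1)$. Throughout, $N\ge2$ is fixed and $n\to\infty$. Implied constants may depend on $N$ and on other fixed parameters.

For a distribution on $\sZ$, the multi-information and the mutual information are
\[
I=\sum_{i=1}^n\bigl(H(X_i)+H(Y_i)\bigr)-H(\bX,\bY),\qquad MI=H(\bX)+H(\bY)-H(\bX,\bY).
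\]
By a \emph{code} we always mean a set of $N$ strings of equal length, any two of which differ in every coordinate. The uniform distribution on a set $S$ is denoted $u_S$.

\begin{proposition}[{\cite{AK}; see \cite[Section 3]{MM}}]
The maximizers of $I$ are the distributions $u_C$, where $C\subseteq\sZ$ is a code. There are $N!^{2n-1}$ of them. The maximizers of $MI$ are the $V!$ distributions $u_\Gamma$, where $\Gamma=\{(x,\pi(x)):x\in\sX\}$ is the graph of a permutation $\pi$ of $\sX$.
\end{proposition}

We write $\sM$ for the set of maximizers of $I$. A set of strings is \emph{balanced} if, in each coordinate, all letters occur equally often. Codes and graphs of permutations are balanced. Probabilities involving $\Gamma$ refer to a uniformly random $\pi$, and \emph{with high probability} means with probability tending to one.

\section{Mixtures and centroids}\label{sec:mix}

\begin{definition}
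An MI maximizer $u_\Gamma$ is a \emph{mixture} if $u_\Gamma\in\conv(\sM)$. It is a \emph{centroid} if $\Gamma$ is a disjoint union of codes.
\end{definition}

A centroid is the average of $t$ elements of $\sM$ with disjoint supports, so it is a mixture. In general, $u_\Gamma$ is a mixture if and only if the codes $C\subseteq\Gamma$ admit weights $w(C)\ge0$ with $\sum_{C\ni z}w(C)=1$ for every $z\in\Gamma$.

\begin{example}
The SFMI for a pairing $\sigma\in S_n$ is $\frac1n\sum_i MI(X_i,Y_{\sigma(i)})$. It is maximized by $u_\Gamma$ exactly when $\pi(x)_{\sigma(i)}=g_i(x_i)$ for some permutations $g_i$ of $[N]$. Since $\pi$ determines $\sigma$ and the $g_i$, there are $n!\,N!^n$ such maximizers in total. They are centroids by~\cite[Section 6]{MM}.
\end{example}

\begin{example}
For $N=2$ the codes are the antipodal pairs, which are pairwise disjoint. Mixtures and centroids then coincide. They correspond to the $2^t\,t!$ permutations that commute with complementation. For $n=2$ these are the eight distributions marked in~\cite[Section 3]{MM}. For $n=3$ there are $384$, of which $48$ maximize an SFMI.
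\end{example}

\begin{example}
Suppose $2q^n<V$ and fix $x\in\sX$. There is a permutation that fixes $x$ and sends each of the $q^n$ strings at distance $n$ from $x$ to a string at smaller distance. No code in its graph contains $(x,x)$. Hence for every $N$ and all large $n$, some MI maximizers are not mixtures.
\end{example}

Each string of $\sZ$ lies in $q!^{2n-1}$ codes, and $\Gamma$ has density $1/V$ in $\sZ$. The natural scale for the number of codes in $\Gamma$ through a given string is therefore
\[
D=\frac{q!^{2n-1}}{V^q}=\frac{\theta^n}{q!},\qquad\text{where}\quad\theta=\theta_N=\frac{(N-1)!^2}{N^{N-1}}.
\]
For $N=2,\dots,6$ the values of $\theta_N$ are $\frac12,\frac49,\frac9{16},\frac{576}{625},\frac{50}{27}$. Since $\theta_{N+1}/\theta_N>N/e$, we have $\theta>1$ exactly when $N\ge6$.

\section{Typical maximizers of the mutual information}\label{sec:typ}

\begin{theorem}[Maximizers of MI vs.\ mixtures]\label{thm:six}
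\leavevmode
\begin{enumerate}
\item[(a)] If $N\le5$, then with high probability the total variation distance from $u_\Gamma$ to $\conv(\sM)$ is at least $1/N-o(1)$.
\item[(b)] If $N\ge6$, then with high probability $u_\Gamma\in\conv(\sM)$.
\end{enumerate}
\end{theorem}

For (b) we have to solve $V$ linear equations exactly, with non-negative weights. We will compare the random walk along the codes in $\Gamma$ with the same walk on all of $\sZ$. This requires counts of small configurations in $\Gamma$.

\begin{definition}
A distribution on $[N]^k$ is \emph{$\alpha$-spread} if, for each nonempty $U\subseteq[k]$, all entries of its $U$-margin are at most $\alpha N^{-|U|/2}$. An \emph{$\alpha$-spread pattern} of $k$ strings is the law $\nu$ of a tuple $\phi\in\sZ^k$ whose $2n$ coordinates are independent and have $\alpha$-spread distributions on $[N]^k$. For $S\subseteq\sZ$ put
\[
f_\nu(S)=V^k\,\nu\{\phi:\phi_1,\dots,\phi_k\text{ are distinct elements of }S\}.
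\]
\end{definition}

\begin{lemma}\label{lem:conc}
Fix $k$, $\alpha<1$, and $1\le\kappa<\alpha^{-2}$. There is $c>0$ such that, for large $n$ and each $\alpha$-spread pattern $\nu$ of $k$ strings, with probability at least $1-e^{-cn^2}$,
\[
|f_\nu(\Gamma\setminus A)-1|\le e^{-cn}\quad\text{for all $A\subseteq\Gamma$ with }|A|\le\kappa^n.
\]
\end{lemma}

The proof is in Appendix~\ref{app}. The freedom to delete a set $A$, here and in the next statement, is needed only in Section~\ref{sec:large}.

\begin{proposition}\label{prop:frac}
Let $N\ge6$ and $1\le\kappa<\theta^{1/q}$. With high probability the following holds for every balanced $A\subseteq\Gamma$ with $|A|\le\kappa^n$. The codes in $S=\Gamma\setminus A$ admit weights $w(C)=(1+o(1))/D$, uniformly in $A$ and $C$, with $\sum_{C\ni z}w(C)=1$ for all $z\in S$.
\end{proposition}

\begin{proof}
Put $\omega=q!^{-1/q}$ and $\beta=\omega\sqrt N=\theta^{-1/(2q)}$, and fix $\alpha$ with $\beta<\alpha<\kappa^{-1/2}$. Let $P$ be the transition matrix on $[N]$ that moves to a uniformly random different letter. Then
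\begin{equation}\label{eq:P}
NP^j(a,b)=1+(-q)^{-j}(N\mathbf 1_{a=b}-1).
\end{equation}
Choose integers $g\ge2$ and $h\ge1$ with
\[
\frac{(1+q^{1-g})^2}{1-q^{1-g}}\le\frac\alpha\beta,\qquad 2N\beta^h\le\alpha,
\]
and let $\ell=gh$.

\smallskip\noindent\emph{Step 1: three spread distributions.}
First, list the $q$ letters other than a given letter in uniformly random order. Any $u$ positions take prescribed values with probability at most $1/(q)_u\le\omega^u$. This distribution is therefore $\alpha$-spread.

Second, start from a letter $a_0=a$. In round $j=1,\dots,\ell$, list the letters other than $a_{j-1}$ in uniformly random order, and call the last one $a_j$. Condition on $a_\ell=b$ and omit this final letter. We claim that the resulting distribution on $[N]^{\ell q-1}$ is $\alpha$-spread.

Prescribe the letters at a nonempty set $U$ of positions. Before conditioning, this event has probability at most $\omega^{|U|}$. Since $P^\ell(a,b)\ge1/(2N)$, the claim follows when $|U|\ge h$. If $|U|<h$, some $g$ consecutive rounds contain no position of $U$. Generate the earlier rounds forward from $a$, and the later rounds backward from $b$. A valid configuration has probability $1/q!$ per round in either direction. The $g$ rounds in between contribute an entry of $P^g$. The conditional probability is thus at most
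\[
\omega^{|U|}\,\frac{\max_{a',b'}P^g(a',b')}{P^\ell(a,b)}\le\omega^{|U|}\frac\alpha\beta\le\alpha N^{-|U|/2}.
\]

Third, for $j\ge\ell$ consider the distributions $P^j(a,\cdot)$ and $P^j(a,\cdot)P^\ell(\cdot,b)/P^{j+\ell}(a,b)$ on $[N]$. Their entries are at most $\alpha/(\beta N)\le\alpha N^{-1/2}$, because $\omega\ge1/N$.

\smallskip\noindent\emph{Step 2: the walk on $S$.}
For $z\in S$ let $d(z)$ be the number of codes in $S$ containing $z$. Let $T(z,z')$ be the number of codes in $S$ containing both $z$ and $z'$, divided by $qD$, with $T(z,z)=0$. Define
\[
K_j(z,z')=V\prod_{i=1}^{2n}P^j(z_i,z'_i).
\]
We regard $T$ and $K_j$ as $S\times S$ matrices.

Apply Lemma~\ref{lem:conc} to the distributions of Step 1, taking $(a,b)=(z_i,z_i')$ in coordinate $i$, for all $z,z'\in\sZ$ and $\ell\le j\le n$. These are $e^{O(n)}$ patterns. Hence there is $\delta=e^{-cn}$ such that, with high probability, for all $|A|\le\kappa^n$,
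\begin{gather}
d(z)=(1\pm\delta)D,\label{eq:deg}\\
T^\ell\ge(1-\delta)K_\ell,\qquad K_jK_\ell\ge(1-\delta)K_{j+\ell},\qquad\sum_{z'\in S}K_j(z,z')=1\pm\delta.\label{eq:walk}
\end{gather}
The inequalities are entrywise. All but the first inequality in~\eqref{eq:walk} are direct translations of $f_\nu(S)=1\pm\delta$. For that one, note that the second pattern is uniform on $q!^{2n\ell}K_\ell(z,z')/V$ tuples. By the lemma, at least $(1-\delta)\theta^{n\ell}K_\ell(z,z')$ of them have all entries in $S$. The exact number with all entries in $S$ is $((q-1)!\,qD)^\ell\,T^\ell(z,z')=\theta^{n\ell}T^\ell(z,z')$.

Let $J$ be the least multiple of $\ell$ with $q^J\ge n^3$, so $J=O(\log n)$. Write $\|\cdot\|$ for the maximum norm and its operator norm. By~\eqref{eq:walk}, the matrix $T^J-(1-J\delta)K_J$ is non-negative. Its row sums are $O(J\delta)$, since those of $T$ are $1\pm\delta$. Thus $\|T^J-K_J\|=O(J\delta)$.

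Let $\mathcal R$ be the space of functions on $S$ that sum to zero over every set $\{z\in S:z_i=a\}$. By~\eqref{eq:P},
\[
VK_J(z,z')=1+(-q)^{-J}\sum_{i=1}^{2n}(N\mathbf 1_{z_i=z_i'}-1)+O(n^2q^{-2J}).
\]
The first two terms annihilate $\mathcal R$. Therefore
\begin{equation}\label{eq:contr}
\|(qT)^Jr\|=O(n^2q^{-J}+q^JJ\delta)\,\|r\|=o(1)\,\|r\|\qquad\text{for }r\in\mathcal R.
\end{equation}

\smallskip\noindent\emph{Step 3: correcting the weights.}
For weights $w$ on the codes in $S$, put $(Bw)(z)=\sum_{C\ni z}w(C)$. Each code meets each set $\{z_i=a\}$ once, so $Bw$ sums to $\sum_Cw(C)$ over each such set.

Let $w_0$ be the constant weighting with total $|S|/N$. By~\eqref{eq:deg}, $w_0=(1+O(\delta))/D$. Since $S$ is balanced, the error $r_0=1-Bw_0$ lies in $\mathcal R$. Also $\|r_0\|=O(\delta)$.

For $r\in\mathcal R$ define
\[
(Wr)(C)=\frac1D\Bigl(\sum_{z\in C}r(z)-\bar r\Bigr),
\]
where $\bar r$ is the average of $\sum_{z\in C}r(z)$ over the codes in $S$. These weights have total zero, so $Gr=r-BWr$ defines a map $G:\mathcal R\to\mathcal R$. From $\sum_zd(z)r(z)=\sum_z(d(z)-D)r(z)$ we get $|\bar r|=O(\delta)\|r\|$. Moreover,
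\[
(BWr)(z)=\frac{d(z)}D\,(r(z)-\bar r)+q(Tr)(z).
\]
Hence $\|Gr+qTr\|=O(\delta)\|r\|$ on $\mathcal R$. In particular, $G$ and $qT$ have norm at most $N$ for large $n$. On $\mathcal R$, the difference
\[
G^J-(-qT)^J=\sum_{j<J}(-qT)^j(G+qT)G^{J-1-j}
\]
then has norm $O(JN^J\delta)=o(1)$. With~\eqref{eq:contr} this gives $\|G^J\|\le1/2$.

The series $r=\sum_{j\ge0}G^jr_0$ therefore converges, with $\|r\|=O(JN^J\delta)=o(1)$ and $BWr=r-Gr=r_0$. The weights $w=w_0+Wr$ satisfy $Bw=1$ and $w=(1+o(1))/D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:six}]
Part (b) is Proposition~\ref{prop:frac} with $A=\emptyset$. For (a), the expected number of codes in $\Gamma$ is $N!^{2n-1}/(V)_N=O(V\theta^n)=o(V)$. Let $\Gamma'$ consist of the strings of $\Gamma$ that lie in none of these codes. With high probability, $u_\Gamma(\Gamma')=1-o(1)$. No code is contained in $\Gamma'$, so every element of $\conv(\sM)$ gives $\Gamma'$ mass at most $1-1/N$.
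\end{proof}

\section{The number of mixtures}\label{sec:count}

\begin{theorem}[Number of mixtures and centroids]\label{thm:count}
For every $N\ge2$, the number of mixtures and the number of centroids are both
\[
(N^n)!\;\min\{1,\theta_N\}^{\,nN^{n-1}}\;e^{O(N^n)}.
\]
\end{theorem}

In particular, both numbers are $((N^n)!)^{\gamma_N+o(1)}$, where $\gamma_2=1/2$, $\gamma_3\approx0.754$, $\gamma_4\approx0.896$, $\gamma_5\approx0.990$, and $\gamma_N=1$ for $N\ge6$.

A union bound over partitions gives the upper bound for centroids. It does not apply to mixtures, whose codes may overlap in arbitrary ways. The next lemma shows that a bound of the same form holds nevertheless. Its proof uses a capacity of the kind that Gurvits~\cite{Gu} used for permanents.

\begin{lemma}\label{lem:cap}
Let $Z_{j,s}$, for $j\in[N]$ and $s\in[t]$, be independent uniform elements of a finite set $\mathcal A$. Let $E\subseteq\mathcal A^N$ have density $\varepsilon$. Consider the event that some distribution $p$ on $[t]^N$ with uniform one-dimensional margins is supported on
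\[
\{(s_1,\dots,s_N):(Z_{1,s_1},\dots,Z_{N,s_N})\in E\}.
\]
This event has probability at most $(\varepsilon t^{N-1})^t$.
\end{lemma}

\begin{proof}
For a non-negative array $a$ on $[t]^j$, let
\[
\capa(a)=\inf\ t^{-j}\sum_{s\in[t]^j}a(s)\prod_{i=1}^j\psi_i(s_i),
\]
where the infimum is over positive vectors $\psi_i$ with $\prod_{s\in[t]}\psi_i(s)=1$. Let $a_j(s_1,\dots,s_j)$ be the fraction of the extensions of $(Z_{1,s_1},\dots,Z_{j,s_j})$ to an $N$-tuple that lie in $E$. Thus $\capa(a_0)=a_0=\varepsilon$.

Condition on all $Z_{i,s}$ with $i<j$, and fix $\psi_1,\dots,\psi_{j-1}$. The variables
\[
b(s)=t^{-(j-1)}\sum_{s_1,\dots,s_{j-1}}a_j(s_1,\dots,s_{j-1},s)\prod_{i<j}\psi_i(s_i),\qquad s\in[t],
\]
are independent. Their common mean is the same sum with $a_{j-1}$ in place of $a_j$. Optimizing over $\psi_j$ alone gives $\capa(a_j)^t\le\prod_sb(s)$. Take the conditional expectation, and then the infimum over $\psi_1,\dots,\psi_{j-1}$. This bounds the conditional mean of $\capa(a_j)^t$ by $\capa(a_{j-1})^t$. Hence $\E\capa(a_N)^t\le\varepsilon^t$.

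If $p$ exists, then for all admissible $\psi_i$ Jensen's inequality gives
\[
\sum_sa_N(s)\prod_i\psi_i(s_i)\ge\exp\sum_{s:\,p(s)>0}p(s)\log\frac{\prod_i\psi_i(s_i)}{p(s)}=e^{H(p)}\ge t.
\]
So $\capa(a_N)\ge t^{1-N}$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
It suffices to bound the mixtures from above and the centroids from below.

\smallskip\noindent\emph{Upper bound.}
Apply Lemma~\ref{lem:cap} with $\mathcal A=[N]^{2n-1}$ and $E$ the set of ordered codes. Then $\varepsilon=(N!/N^N)^{2n-1}$ and $\varepsilon t^{N-1}=D$. The $V$ strings $(j,Z_{j,s})\in\sZ$ list a given graph $\Gamma$ with probability $t!^N/(Vt)^V\ge(eV)^{-V}$. These events are disjoint for different graphs. If $u_\Gamma$ is a mixture, its mixture weights give a distribution $p$ as in the lemma. There are thus at most $(eV)^VD^t=V!\,\theta^{nt}e^{O(V)}$ mixtures. There are also at most $V!$.

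\smallskip\noindent\emph{Lower bound.}
Fill the rows of a $t\times N$ array with independent uniformly random ordered codes in $\sZ$. There are $N!^{2nt}$ outcomes. Apply Proposition~\ref{prop:part} below to the two independent halves of the strings. It shows that, with probability at least $e^{-8V}$, the array lists the graph of a permutation, which then supports a centroid. We must bound how often the same graph is listed.

Call a set of $N$ cells \emph{good} if its entries form a code. Let $\mu$ be the expected number of good sets. The $t$ rows are good. There are $O(V^r)$ sets that meet $r\ge2$ rows in $a_1,\dots,a_r$ cells, and each is good with probability $(N!/\prod_i(N)_{a_i})^{2n}$. The numbers $2,\dots,N-1$ have geometric mean at least $\sqrt N$, because $j(N+1-j)\ge N$. Hence $(N)_a^2\ge N^{a+1}$ for $1\le a<N$, and
\[
\mu\le t+O\bigl((N!^2/N^N)^n\bigr)=t+O(V\theta^n).
\]
With $\lambda=\min\{1,\theta^{-n}\}$ we get $\lambda\mu=O(V)$.

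We now use the disjointness argument of Erd\H os and Tetali~\cite{ET}. Let $Y=\sum_F\lambda^{|F|}$, where $F$ ranges over the families of good sets no two of which meet a common row. The rows are independent, so $\E Y\le e^{\lambda\mu}$. Thus $Y\le e^{\lambda\mu+9V}$ except with probability $e^{-9V}$.

Let $Q$ be the number of partitions of the cells into good sets. A member of such a partition shares a row with fewer than $N^2$ other members. Greedy coloring splits the partition into $N^2$ families $F$ as above, so $\lambda^tQ\le Y^{N^2}$.

It follows that at least $\frac12e^{-8V}N!^{2nt}$ arrays list a graph and have $Q\le\lambda^{-t}e^{O(V)}$. Each of these graphs is listed by exactly $Q\,t!\,N!^t$ arrays. Since $N!^{2n}=V^{N+1}\theta^n$, the number of centroids is at least
\[
N!^{2nt}\lambda^tV^{-t}e^{-O(V)}=V^V(\lambda\theta^n)^te^{-O(V)}\ge V!\,\min\{1,\theta\}^{nt}e^{-O(V)}.\qedhere
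\]
\end{proof}

\section{Typical maximizers over large alphabets}\label{sec:large}

\begin{theorem}[Maximizers of MI vs.\ centroids]\label{thm:large}
There is $N_0$ such that, for every fixed $N\ge N_0$, with high probability $u_\Gamma$ is a centroid.
\end{theorem}

The proof is by absorption. We set aside a part of $\Gamma$ that can be partitioned into codes together with any small balanced set, and then cover almost all of the rest. For the second step we use the following result.

\begin{proposition}[{Gould and Kelly~\cite[Theorem 1.4]{GK}}]\label{prop:GK}
For fixed $N$ and sufficiently small $\zeta>0$ there is $a$ such that the following holds for all large $\Delta$. Consider an $N$-uniform hypergraph on $v$ vertices with all degrees $(1\pm\varepsilon)\Delta$. Suppose any $j$ vertices lie in at most $\Delta_j$ edges, where $\Delta_2\ge\dots\ge\Delta_N$. If
\[
1\le b\le\min\Bigl\{\sqrt{\Delta/\Delta_2},\ \min_{4\le j\le N}(\Delta/\Delta_j)^{1/(j-1)},\ 1/\varepsilon\Bigr\},
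\]
then some matching covers all but at most $vb^{-1+\zeta}\log^a\Delta$ vertices.
\end{proposition}

\begin{definition}
A \emph{type} of size $j$ is a tuple $\tau=(\tau_1,\dots,\tau_{2n})$ of $j$-subsets of $[N]$. It is \emph{large} if $j\ge N/10$. A set of $j$ strings \emph{realizes} $\tau$ if its set of $i$th letters is $\tau_i$ for every $i$. We identify strings with types of size one. A \emph{tiling} is a collection of types whose $i$th sets partition $[N]$ for every $i$.
\end{definition}

Realizations of the members of a tiling together form a code.

\begin{proof}[Proof of Theorem~\ref{thm:large}]
We make no attempt to optimize $N_0$. Assume $N^{1/20}>64$ and put $\kappa=N^{0.9}$. From $q!\ge(N/e)^q$ we get $\theta^{1/q}\ge N/e^2>\kappa$, so Proposition~\ref{prop:frac} applies. We also get $D\ge V^2$ for large $n$.

For a large type $\tau$ of size $j$, a uniformly random ordering of $\tau_i$ is $(28/\sqrt N)$-spread, since $1/(j)_u\le(e/j)^u\le(28/N)^u$. There are $e^{O(n)}$ types, and $\kappa<N/28^2$. By Lemma~\ref{lem:conc}, with high probability every large type has
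\begin{equation}\label{eq:real}
(1+o(1))\,j!^{2n-1}V^{-j}>0
\end{equation}
realizations in $\Gamma\setminus A$, whenever $|A|\le\kappa^n$. Fix $\Gamma$ with this property and that of Proposition~\ref{prop:frac}.

\smallskip\noindent\emph{The absorbing set.}
Let $m=\lceil V^{0.6}\rceil$. Using~\eqref{eq:real} with $j=N$, choose $m$ disjoint codes in $\Gamma$, and call their union $L_0$. Let $\mathcal T$ be the multiset of large types given by Proposition~\ref{prop:abs} below. It has $O(n^264^nV^{0.85})=o(\kappa^n)$ members. By~\eqref{eq:real} we can realize them one after another by disjoint subsets of $\Gamma\setminus L_0$. Let $A$ be the union of these subsets and $L_0$.

Then $|A|\le\kappa^n$, and $A\cup L$ is a disjoint union of codes for every balanced $L\subseteq\Gamma\setminus A$ with $|L|\le m$. The case $L=\emptyset$ shows that $A$ is balanced.

\smallskip\noindent\emph{Covering the rest.}
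Take the weights $w$ of Proposition~\ref{prop:frac} on $S=\Gamma\setminus A$. Keep each code $C\subseteq S$ independently with probability $Dw(C)/2$. Every string of $S$ has expected degree $\Delta=D/2$. By the Chernoff bound, some outcome has all degrees $(1\pm V^{-1/2})\Delta$.

Consider $j\ge2$ strings that lie in a common code. If $j-1\ge q/2$, the number of codes in $\Gamma$ containing them is at most
\[
V^{N-j}\le q!\,De^{2qn}V^{1-j}\le q!\,D\,(e^4/N)^{n(j-1)}.
\]
If $j-1<q/2$, the other $N-j$ strings of such a code realize a fixed large type. We have $q!/(N-j)!\ge(N/2)^{j-1}$, so by~\eqref{eq:real} the number is $O(D(4/N)^{n(j-1)})$. Since $e^4/N<N^{-0.9}$, in both cases we may take $\Delta_j=\Delta V^{-0.9(j-1)}$ for large $n$.

Apply Proposition~\ref{prop:GK} with $b=V^{0.45}$ and $\zeta\le0.1$. It gives disjoint codes that cover $S$ except for a set $L$ with $|L|\le V^{0.595}n^{O(1)}\le m$. The set $L$ is balanced, because $S$ and the codes are. Hence $A\cup L$ is also a disjoint union of codes.
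\end{proof}

\section{Partitions into codes}\label{sec:codes}

We now prove the two facts deferred above. The first extends the classical lower bound on the number of Latin squares~\cite[Chapter 17]{vLW}. It uses the theorem of Egorychev and Falikman~\cite[Chapter 12]{vLW}: a non-negative $t\times t$ matrix with all row and column sums $s$ has permanent at least $s^tt!/t^t\ge(s/e)^t$.

\begin{proposition}\label{prop:part}
With probability at least $e^{-4V}$, a sequence of $t$ independent uniformly random ordered codes in $[N]^n$ partitions $[N]^n$.
\end{proposition}

\begin{proof}
Write the codes as the rows of a $t\times N$ array, and choose the strings one coordinate at a time. Before coordinate $i$, suppose the prefixes divide the cells into $t/b$ classes of size $Nb$, where $b=N^{n-i}$. We assign letters so that each letter occurs once in each row and $b$ times in each class. This maintains the supposition, and after $n$ coordinates all strings are distinct.

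Place the letters one at a time. When $d$ letters remain, each row has $d$ free cells and each class has $db$. Form a $t\times t$ matrix with one row for each row of the array and $b$ equal columns for each class. Its entries count the free cells common to the row and the class. All row and column sums are $db$, and the permanent counts each placement of the next letter $b!^{t/b}$ times. Since $b!\le eb(b/e)^b$, there are at least $d^t(eb)^{-t/b}$ placements.

Coordinate $i$ therefore has at least $N!^t(eb)^{-V/b}$ valid choices out of $N!^t$. It remains to note that
\[
\sum_{b=1,N,N^2,\dots}\frac{1+\log b}b\le\sum_{j\ge0}\frac{1+j\log2}{2^j}<4.\qedhere
\]
\end{proof}

Each partition arises from $t!\,N!^t$ sequences. Hence $[N]^n$ has $(N-1)!^{\,nN^{n-1}}e^{O(N^n)}$ partitions into codes. For comparison, the cyclic construction in~\cite[Section 7]{MM} gives $(N-1)!^{n-1}$ of them.

The second fact provides one structure that absorbs every small balanced set, in the spirit of the omni-absorbers of Delcourt and Postle~\cite{DP}. As in the theory of integral designs~\cite{GJ}, we first find a signed decomposition and then make it non-negative.

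\begin{proposition}\label{prop:abs}
Let $N\ge40$, and let $L_0\subseteq\sZ$ be a disjoint union of $m$ codes. There is a multiset $\mathcal T$ of $O(n^2m\,64^nV^{1/4})$ large types with the following property. For every balanced $L\subseteq\sZ\setminus L_0$ with $|L|\le m$, the multiset $\mathcal T\cup L_0\cup L$ can be split into tilings.
\end{proposition}

\begin{proof}
\emph{Completing every string with few types.}
Write $q=j_1+\dots+j_8$ with the $j_s$ as equal as possible. Then $N/10\le j_s\le N/4$ and $8(j_s+1)\ge N$. For each $s$, cover $[N]$ by eight sets $E$ of size $j_s+1$. For each such $E$, fix a partition of $[N]\setminus E$ into parts of sizes $j_{s'}$, $s'\ne s$. Divide the $2n$ coordinates into eight groups of size at most $\lceil n/4\rceil$.

Given $z\in\sZ$ and a coordinate $i$ in group $s$, take the first of the eight sets $E$ for $s$ that contains $z_i$. Let $\tau^s_i(z)=E\setminus\{z_i\}$, and let the $\tau^{s'}_i(z)$ with $s'\ne s$ be the parts of $[N]\setminus E$. Then $z,\tau^1(z),\dots,\tau^8(z)$ is a tiling, and $\tau^s_i(z)$ depends on $z$ only through $z_i$. For $i$ outside group $s$, the set $\tau_i^s(z)$ takes at most eight values. So each $\tau^s$ takes at most $8^{2n}N^{\lceil n/4\rceil}=O(64^nV^{1/4})$ values.

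We work in the free abelian group on the large types, and identify a tiling by large types with the sum of its members. Put $c(z)=\sum_s\tau^s(z)$.

\smallskip\noindent\emph{Swaps.}
A swap $\tau\to\tau'$ with label $(i,a,b)$ replaces $a\in\tau_i$ by $b\notin\tau_i$. Consider two swaps $\tau\to\tau'$ and $\tilde\tau\to\tilde\tau'$ with this label, on types with sizes in $[N/10,N/4]$. Choose a type $\sigma$ of size $\lceil N/10\rceil$ that is disjoint from $\tau$ and $\tilde\tau$ in every coordinate and has $b\in\sigma_i$. Obtain $\sigma'$ by replacing this $b$ with $a$. Let $\rho$ and $\tilde\rho$ be the coordinatewise complements of $\tau\cup\sigma$ and $\tilde\tau\cup\sigma$. Both are large, and
\begin{align*}
(\tau'-\tau)-(\tilde\tau'-\tilde\tau)={}&(\tau'+\sigma'+\rho)-(\tau+\sigma+\rho)\\
&-(\tilde\tau'+\sigma'+\tilde\rho)+(\tilde\tau+\sigma+\tilde\rho)
\end{align*}
is a signed sum of four tilings.

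Fix a string $z^0$, and a reference swap on a type of size $j_1$ for each label. For each ordered pair of equal-sized subsets of $[N]$, fix a sequence of at most $N$ replacements leading from the first to the second. Use these sequences to pass from $\tau^s(z^0)$ to $\tau^s(z)$, one coordinate after another. Comparing every swap with its reference swap gives
\begin{equation}\label{eq:lin}
c(z)=c(z^0)+\sum_{i=1}^{2n}g_i(z_i)+e(z).
\end{equation}
Here $g_i(z_i)$ collects the reference differences for coordinate $i$, and $e(z)$ is a signed sum of $O(n)$ tilings. Each path of swaps depends only on $s$ and its endpoint $\tau^s(z)$. Hence the set $\mathcal E$ of tilings used in all the $e(z)$ has size $O(n\,64^nV^{1/4})$.

\smallskip\noindent\emph{The multiset.}
Let $\mathcal T$ consist of $\sum_{z\in L_0}c(z)$ together with $Rnm$ copies of each tiling in $\mathcal E$, where $R$ is a large constant.

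Given $L$, let $L'$ be the union of $|L|/N$ of the codes forming $L_0$. The sets $L$ and $L'$ are balanced and have equal size. By~\eqref{eq:lin}, the difference $\sum_{z\in L'}c(z)-\sum_{z\in L}c(z)$ is a signed sum of $O(nm)$ tilings from $\mathcal E$. For $R$ large enough, therefore,
\[
\mathcal T=\sum_{z\in L\cup(L_0\setminus L')}c(z)+(\text{a non-negative integer combination of tilings}).
\]
Each $z\in L\cup(L_0\setminus L')$ forms a tiling with the members of $c(z)$, and the codes in $L'$ are tilings by themselves.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Mixtures vs.\ all MI maximizers}
The maximizers of $I$ and of $MI$ are disjoint sets for $n\ge2$, and the first set is far smaller. Even so, for $N\ge6$ its convex hull contains almost all of the second (Theorem~\ref{thm:six}). For every $N$, the MI maximizers that maximize an SFMI are a vanishing fraction of the centroids (Theorem~\ref{thm:count}).

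\paragraph{Mixtures vs.\ centroids}
The two counts agree up to a factor $e^{O(N^n)}$ for every $N$. For large $N$, both classes contain almost all MI maximizers. We expect Theorem~\ref{thm:large} to hold for all $N\ge6$, but have not proved this.

\subsection*{Interpretation in terms of rewards}
By convex separation, $u_\Gamma$ fails to be a mixture exactly when some reward function on $\sZ$ has a larger mean under $u_\Gamma$ than under every element of $\sM$. The elements of $\sM$ maximize every factorized multi-information~\cite[Section 5]{MM}. Consider an objective that adds a non-negative multiple of such a measure to an expected reward. For $N\ge6$ and almost every MI maximizer, no objective of this form ranks it strictly above all of $\sM$. For $N\le5$ and almost every MI maximizer, a $\{0,1\}$-valued reward alone does so, by at least $1/N-o(1)$.

\subsection*{Further questions}
We kept $N$ fixed and let $n$ grow. Our estimates do not cover fixed $n$ and growing $N$. One can also consider more than two vectors, or variables with different numbers of states.

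\begin{thebibliography}{99}\small
\bibitem{AK} N. Ay and A. Knauf, \emph{Maximizing multi-information}, Kybernetika 42 (2006), 517--538.
\bibitem{DP} M. Delcourt and L. Postle, \emph{Refined absorption: a new proof of the existence conjecture}, arXiv:2402.17855.
\bibitem{ET} P. Erd\H os and P. Tetali, \emph{Representations of integers as the sum of $k$ terms}, Random Structures Algorithms 1 (1990), 245--261.
\bibitem{Fr} G. Friesecke, \emph{A simple counterexample to the Monge ansatz in multimarginal optimal transport, convex geometry of the set of Kantorovich plans, and the Frenkel--Kontorova model}, SIAM J. Math. Anal. 51 (2019).
\bibitem{GK} S. Gould and T. Kelly, \emph{Advancing the R\"odl nibble: new bounds on matchings and the list chromatic index of hypergraphs}, arXiv:2511.11375.
\bibitem{GJ} J. E. Graver and W. B. Jurkat, \emph{The module structure of integral designs}, J. Combin. Theory Ser. A 15 (1973), 75--90.
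\bibitem{Gu} L. Gurvits, \emph{Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all}, Electron. J. Combin. 15 (2008), R66.
\bibitem{JOR} S. Janson, K. Oleszkiewicz, and A. Ruci\'nski, \emph{Upper tails for subgraph counts in random graphs}, Israel J. Math. 142 (2004), 61--92.
\bibitem{JS} F. Joos and Z. Smith, \emph{Fractional clique decompositions in random hypergraphs}, arXiv:2609.29943.
\bibitem{vLW} J. H. van Lint and R. M. Wilson, \emph{A Course in Combinatorics}, 2nd ed., Cambridge University Press, 2001.
\bibitem{MS} G. Mahabaduge and M. Simkin, \emph{On fractional triangle decompositions of random graphs}, preprint, 2025.
\bibitem{MM} T. Merkh and G. Mont\'ufar, \emph{Factorized mutual information maximization}, arXiv:1906.05460.
\bibitem{MP} A. M\"uyesser and A. Pokrovskiy, \emph{A random Hall--Paige conjecture}, Invent. Math. 240 (2025).
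\bibitem{Ta} M. Talagrand, \emph{Concentration of measure and isoperimetric inequalities in product spaces}, Publ. Math. IH\'ES 81 (1995), 73--205.
\bibitem{Tr} T. Tran, \emph{The threshold for fractional clique decompositions of random hypergraphs, via matrix scaling}, arXiv:2610.00924.
\bibitem{Vo} D. V\"ogler, \emph{Geometry of Kantorovich polytopes and support of optimizers for repulsive multi-marginal optimal transport on finite state spaces}, arXiv:1901.04568.
\end{thebibliography}

\appendix
\section{Patterns in the graph of a random permutation}\label{app}

We use Talagrand's inequality for permutations~\cite[Theorem 5.1]{Ta}. For a nonempty set $\mathcal A$ of permutations of $\sX$, let
\[
d(\pi,\mathcal A)=\sup_{v\ge0,\ \|v\|_2\le1}\ \min_{\sigma\in\mathcal A}\sum_{x:\,\pi(x)\ne\sigma(x)}v_x.
\]
Then $\Pr(\mathcal A)\Pr(d(\pi,\mathcal A)\ge s)\le e^{-s^2/16}$ for $s\ge0$.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
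Write $f=f_\nu(\Gamma)$, and fix $\eta$ with $\alpha^2<\eta<1/\kappa$.

\smallskip\noindent\emph{The mean.}
Under $\nu$, two given entries of $\phi$ have the same first half with probability at most $\alpha^n$, and likewise for the second half. A tuple of distinct strings lies in $\Gamma$ with probability $1/(V)_k$ if no two entries share a half, and with probability zero otherwise. Hence $\E f=1+O(\alpha^n+V^{-1})$.

\smallskip\noindent\emph{The contribution of one string.}
For $z\in\sZ$, let $f_z$ be the part of $f$ that comes from tuples containing $z$. We bound a high moment, as in~\cite{JOR}. Every entry of the $U$-margin of $\nu$ is at most $\alpha^{2n}V^{-|U|}$. Let $S$ be a set of at most $kn$ strings with $z\in S$. Splitting according to $U=\{j:\phi_j\in S\}$ gives
\begin{equation}\label{eq:over}
\sum_{\phi\ni z}\nu(\phi)V^{|\phi\cap S|}\le\sum_{U\ne\emptyset}|S|^{|U|}\alpha^{2n}\le(1+kn)^k\alpha^{2n},
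\end{equation}
where $\phi$ ranges over tuples of distinct strings.

For large $n$, a given set of $s\le kn$ strings lies in $\Gamma$ with probability at most $1/(V)_s\le2V^{-s}$. With $S_j=\{z\}\cup\phi^1\cup\dots\cup\phi^{j-1}$, we obtain
\[
\E f_z^n\le2\sum_{\phi^1,\dots,\phi^n\ni z}\ \prod_{j=1}^n\nu(\phi^j)V^{|\phi^j\cap S_j|}\le2\bigl((1+kn)^k\alpha^{2n}\bigr)^n,
\]
by applying~\eqref{eq:over} to $\phi^n,\dots,\phi^1$ in turn. Let $\mathcal G$ be the event that $f_z\le\eta^n$ for all $z\in\sZ$. By Markov's inequality and a union bound, $\Pr(\mathcal G)\ge1-e^{-\Omega(n^2)}$. On $\mathcal G$, deleting at most $\kappa^n$ strings changes $f$ by at most $(\kappa\eta)^n$. It remains to treat $A=\emptyset$.

\smallskip\noindent\emph{Concentration.}
Let $0\le a<b$, and suppose $\pi\in\mathcal G$ has $f(\pi)\ge b$. Put $v_x=f_{(x,\pi(x))}(\pi)$. Then $\sum_xv_x=kf(\pi)$, so $\|v\|_2^2\le k\eta^nf(\pi)$. Any $\sigma$ with $f(\sigma)\le a$ satisfies $\sum_{\pi(x)\ne\sigma(x)}v_x\ge f(\pi)-a$. Thus $d(\pi,\{f\le a\})\ge(b-a)/\sqrt{k\eta^nb}$, and
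\[
\Pr(f\le a)\,\Pr(\{f\ge b\}\cap\mathcal G)\le\exp\Bigl(-\frac{(b-a)^2}{16k\eta^nb}\Bigr).
\]
Let $M$ be a median of $f$, so $M\le2\E f\le3$, and let $\xi=\eta^{n/4}$. Take $(a,b)=(M,M+\xi)$ and, if $M\ge\xi$, also $(a,b)=(M-\xi,M)$. This gives $\Pr(|f-M|\ge\xi)\le e^{-\Omega(n^2)}$. Since $0\le f\le V^k=e^{O(n)}$, it follows that $|M-\E f|\le2\xi$ for large $n$. Together with the estimate of the mean, this proves the lemma.
\end{proof}

\end{document}
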